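# Matching Greedy MAP Inference for Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast algorithms for MAP inference in determinantal point processes (DPPs) are analyzed against the optimum but tested against the exact greedy algorithm. We ask when a fast algorithm can be guaranteed to match greedy's value on the instance at hand. In the worst case it cannot. Under the strong exponential time hypothesis, even a polynomially small fraction of greedy's log-determinant takes essentially quadratic time on sparse, well-conditioned kernels. With random item qualities there is a transition in the noise scale $\sigma$. Let $\kappa$ bound the condition number of the similarity matrix. If $\sigma>2(\sqrt\kappa-1)^2$, all slightly inexact greedy runs return nearly the same set, and greedy can be matched in nearly linear time and polylogarithmic depth. If $\sigma<\big(\frac{\kappa-1}{\kappa+1}\big)^2$, vanishing errors can cost a constant fraction of the value, and matching greedy is as hard to parallelize as any problem in P. The ratio of the two thresholds tends to 2 as $\kappa\to1$.

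## 1 Introduction

A determinantal point process (DPP) on $d$ items gives each subset $X$ a probability proportional to the principal minor $\det L_X$ of a kernel $L$. Similar items rarely appear together, so DPPs are a standard model for choosing diverse sets [1].

Finding the most probable set, called MAP inference, is NP-hard. The usual method is greedy: add the item that most increases $\log\det L_X$, and stop when no item increases it.

Han, Kambadur, Park and Shin [2] accelerate greedy with approximate marginal gains, random batches and shared probe vectors. In the monotone case, they prove that gain errors of size $\varepsilon$ preserve a $(1-1/e)$-approximation up to an additive $2\varepsilon|X|$. Their experiments measure something else, the *log-probability ratio*
$$\log\det L_Y\,/\,\log\det L_{X_{\mathtt{GR}}}$$
between their output $Y$ and the exact greedy output $X_{\mathtt{GR}}$. On kernels with randomly drawn qualities they observe ratios such as $0.998$. No approximation ratio explains this, since greedy may do far better than its guarantee. This paper asks when a ratio near one can be guaranteed, and at what cost.

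**Contribution.** The answer depends on the noise scale $\sigma$ of the log-qualities and on the condition number $\kappa$.

| Noise | Matching greedy |
|---|---|
| $\sigma>2(\sqrt\kappa-1)^2$ | All runs with gain errors $\varepsilon$ are within $O(\varepsilon d)$ of greedy. Nearly linear time and polylogarithmic depth suffice (Theorems 1 and 2). |
| $0<\sigma<\big(\frac{\kappa-1}{\kappa+1}\big)^2$ | Errors $O(d^{-1/6})$ can lose $\Omega(d)$. Avoiding such a loss in polylogarithmic depth would parallelize all of P (Theorem 3). |
| None | Even ratio $d^{-o(1)}$ needs time $d^{2-o(1)}$ on sparse kernels, under SETH (Theorem 4). |

The two hardness results apply to arbitrary algorithms, which may output any set and are free to beat greedy. The stability theorem allows errors chosen by an adversary who knows the qualities.

**Related work.** Exact greedy has been accelerated by Cholesky updates [3], by combining them with lazy evaluation [4], and by candidate pools [5]. These methods remain sequential and, in the worst case, cubic. Threshold, stochastic and low-adaptivity variants [6, 7, 8] use fewer evaluations or rounds, but their guarantees compare with the optimum. So do the noisy-greedy bound [9] used in [2] and the recent analysis of pivoted factorizations in [10]. We know of no earlier result that locates when greedy's own value can be matched.

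Reproducing a greedy independent set or a pivot sequence is P-complete [11, 12]. This does not exclude quickly finding a different solution that is as good. Inapproximability results for DPPs [13] do not exclude it either, since they apply to greedy itself. For independent sets, a uniformly random order makes greedy parallel [14]. Our results show that for determinants the amount of randomness matters.

Several tools are borrowed. The bounding sets of Section 3 adapt the sandwich used in exact sampling of repulsive systems [15]. Algorithm 1 is a routine combination of decreasing thresholds [6], Luby-style sampling [16] and random projections [17, 18]. Its comparison with greedy is the new part. Two-phase gadgets were used by Sly [19] for a different computational transition. Our reductions use Cook's simulation of circuits [11], the split-and-list reduction [20], and graphs built from probabilistically checkable proofs (PCPs) [21, 22, 23]. PCPs give other subquadratic hardness results in [24].

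**Organization.** Section 2 defines the model. Sections 3 and 4 state the positive and negative results, and Section 5 proves them.

## 2 Preliminaries

Let $L\in\mathbb R^{d\times d}$ be positive definite, with $\mathrm{nnz}(L)$ nonzero entries. We write $X+i$ and $X-i$ for adding and removing an item, and put
$$f(X)=\log\det L_X,\qquad \Delta_i(X)=f(X+i)-f(X)=\log\big(L_{ii}-L_{i,X}L_X^{-1}L_{X,i}\big).$$
The argument of the last logarithm is the *residual* of $i$. The gain $\Delta_i(X)$ is nonincreasing in $X$, that is, $f$ is submodular. The notation $\tilde O$ hides logarithmic factors.

### 2.1 DPPs with Random Qualities

As in [1, 2], write $L_{ij}=q_iS_{ij}q_j$, where the *similarity matrix* $S$ has unit diagonal. With *log-qualities* $w_i=\log q_i^2$,
$$f(X)=\sum_{i\in X}w_i+\log\det S_X .$$
The matrix $S$ is fixed and the $w_i$ are random. We call them **$\sigma$-spread** if they are independent, have densities, and their distribution functions satisfy $F_i'\le F_i/\sigma$ almost everywhere on $[0,\infty)$.

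The basic example is
$$w_i=\mu_i-\sigma\xi_i,\qquad \mu_i\in[0,1],\qquad \xi_i \text{ independent standard exponentials}.\tag{1}$$
Independent Gaussians with mean $\mu\ge0$ and standard deviation $s$ are also $\sigma$-spread, with $\sigma=s^2/(s+\mu)$, by the usual Mills ratio bound.

For distinct $i,j\notin Z$, let $a_{ij}(Z)=\Delta_i(Z)-\Delta_i(Z+j)$. This is nonnegative, symmetric in $i$ and $j$, and independent of the qualities. The **interaction strength**
$$\gamma=\max_{Z,\ j\notin Z}\ \sum_{i\notin Z+j}a_{ij}(Z)$$
is the largest total drop in the other gains that one selection can cause.

### 2.2 Exact and Inexact Greedy Runs

Exact greedy adds an item of largest gain while that gain is positive, and returns $X_{\mathtt{GR}}$.

An **$\varepsilon$-greedy run** starts from $\emptyset$ and repeatedly adds an item whose gain is nonnegative and within $\varepsilon$ of the largest. It may stop only when all remaining gains are at most $\varepsilon$. Let $\mathcal R_\varepsilon$ be the family of possible outputs. It contains $X_{\mathtt{GR}}$. It also contains the output of Algorithm 1 of [2] whenever that algorithm's first-order error is at most $\varepsilon/2$.

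## 3 Matching Greedy under Strong Noise

### 3.1 Key Ideas

**Two bounding sets.** One changed selection alters later gains, so errors can propagate. We follow all $\varepsilon$-greedy runs at once. As the gain level falls, we maintain a set $D$ of items that every run has selected, and a set $U$ containing every item that some run has selected.

**The cost of waiting.** Items in $U\setminus D$ are *waiting*. Their total waiting time controls the difference in value between any two runs. When a new item enters $U$, it delays the waiting items and they delay it. Random qualities limit each item's entry rate to $1/\sigma$. One unit of waiting therefore creates at most $2\gamma/\sigma$ further units in expectation.

### 3.2 Algorithm Description and Guarantee

**Theorem 1.** *Suppose the log-qualities are $\sigma$-spread with $\sigma>2\gamma$. Then for every $\varepsilon>0$,*
$$\mathbf E\max_{Y\in\mathcal R_\varepsilon}|f(Y)-f(X_{\mathtt{GR}})|\le\frac{2\sigma}{\sigma-2\gamma}\,\varepsilon d,
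\qquad
\mathbf E\max_{Y\in\mathcal R_\varepsilon}|Y\triangle X_{\mathtt{GR}}|\le d\sqrt{\frac{2\varepsilon}{\sigma-2\gamma}} .$$
*Moreover, if $S$ has condition number at most $\kappa$, then $\gamma\le(\sqrt\kappa-1)^2$.*

The proof of the two displayed bounds works for any submodular function plus a random modular term.

It now suffices to produce any $\varepsilon$-greedy run quickly. For $i\in Z$ we have $\Delta_i(Z-i)=w_i-\log (S_Z^{-1})_{ii}$, and one set of shared probe vectors estimates all these numbers together. Below, $R=\max(0,w_1,\dots,w_d)$ and $p_n$ is a Chebyshev approximation of $x^{-1/2}$ on $[1/\kappa,\kappa]$. The parameters $n,m,r$ are set in Section 5.2.

> **Algorithm 1: Batch-Greedy Matching**
>
> Set $Y=\emptyset$, $\varepsilon'=\varepsilon/4$ and $q=\varepsilon'/(4\kappa)$. For each level $\tau=\lceil R/\varepsilon'\rceil\varepsilon',\dots,2\varepsilon',\varepsilon'$, repeat the following $r$ times.
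>
> 1. Form a batch $I$ by taking each item outside $Y$ independently with probability $q$. Put $Z=Y\cup I$.
> 2. Draw independent uniform vectors $v^{(1)},\dots,v^{(m)}\in\{-1,1\}^Z$.
> 3. Add to $Y$ every $i\in I$ with $\ w_i-\log\Big(\frac1m\sum_{t}\big(p_n(S_Z)v^{(t)}\big)_i^2\Big)\ge\tau$.
>
> Return $Y$.

**Theorem 2.** *Let $S$ have condition number at most $\kappa$, and let $0<\varepsilon<1$. Algorithm 1 takes time $\tilde O\big((1+R)\kappa^2\varepsilon^{-4}\,\mathrm{nnz}(L)\big)$ and parallel depth $\tilde O\big((1+R)\kappa^2\varepsilon^{-2}\big)$. If the log-qualities are $\sigma$-spread with $\sigma>2\gamma$, then with probability at least $0.9-1/d$,*
$$f(Y)\ge f(X_{\mathtt{GR}})-\frac{20\sigma}{\sigma-2\gamma}\,\varepsilon d .$$

For fixed parameters the time is $\tilde O(d^2)$ on dense kernels and $\tilde O(d)$ on sparse ones. When $f(X_{\mathtt{GR}})=\Omega(d)$, the log-probability ratio is at least $1-O(\varepsilon)$.

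## 4 Hardness of Matching Greedy

### 4.1 Key Ideas

**Greedy as a prover.** It is not enough to make greedy perform a hard computation, because a competitor can ignore the computation and optimize directly. We therefore make greedy also write a probabilistically checkable proof of the result, and we reward that proof in the objective. On a yes-instance greedy collects the reward. On a no-instance no set does.

**Gates that survive noise.** Take two large blocks of items, each orthonormal, with cross-similarity $\rho H$ for an orthogonal Hadamard matrix $H$. Select the best fraction $x$ of one block. Its best remaining log-quality falls by about $\sigma x$, while all gains in the other block fall by about $\rho^2x$. If $\rho^2>\sigma$, the block that starts first keeps its lead, so the pair stores a bit.

### 4.2 Lower Bounds

**Theorem 3.** *Let $\kappa>1$ and $0<\sigma<\big(\frac{\kappa-1}{\kappa+1}\big)^2$. There is $c>0$ such that the following hold for model (1) with $S$ of condition number at most $\kappa$.*

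*(a) There are instances with $d\to\infty$ and $\varepsilon=O(d^{-1/6})$ on which, with probability tending to one, some $Y\in\mathcal R_\varepsilon$ has $f(Y)\le f(X_{\mathtt{GR}})-cd$.*

*(b) Suppose that randomized Boolean circuits of polynomial size and polylogarithmic depth find, on every instance, a set with $f(Y)\ge f(X_{\mathtt{GR}})-cd$ with probability at least $2/3$. Then every language in P has (nonuniform) circuits of polynomial size and polylogarithmic depth.*

In (b) the probability is over both qualities and coins, and the circuits may read polynomially many bits of each entry. Since $f(X_{\mathtt{GR}})\le d$ in model (1), the same hardness holds for log-probability ratio $1-c$.

The next result uses the randomized strong exponential time hypothesis (SETH). It states that no $\epsilon>0$ allows $k$-SAT on $n$ variables to be solved in randomized time $O(2^{(1-\epsilon)n})$ for every $k$.

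**Theorem 4.** *Assume SETH, and let $0<\eta<1$ and $\kappa>1$. Consider kernels with $\mathrm{nnz}(L)=O(d)$, rational entries of $O(\log d)$ bits, and condition number at most $\kappa$. For some $\delta>0$, no randomized $O(d^{2-\eta})$-time algorithm finds, on each such kernel and with probability at least $2/3$, a set with*
$$f(Y)\ge d^{-\delta}f(X_{\mathtt{GR}}).$$
*This holds for every tie-breaking rule, even if the guarantee is required only when $f(X_{\mathtt{GR}})\ge d^{1-\eta}$.*

The exponent 2 is that of the sparse-kernel running time in [2]. It is also the cost of greedy itself at inverse-polynomial accuracy, since one conjugate gradient solve per selection updates all residuals.

## 5 Proof of Theorems

### 5.1 Proof of Theorem 1

Lower a level $\tau$ continuously from $+\infty$ to $0$, maintaining sets $D\subseteq U$ that are initially empty. At each level:

- First **open**, that is, add to $U$, every $j\notin U$ with $\Delta_j(D)\ge\tau$.
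- Then, if $\tau>0$, **commit**, that is, add to $D$, every $i\in U\setminus D$ with $\Delta_i(U-i)\ge\tau+\varepsilon$.

Write $U(\tau),D(\tau)$ for the sets after level $\tau$ is processed, and $U(\tau+),D(\tau+)$ for the sets just before. Let $\tau_j$ be the level at which $j$ opens, with $\tau_j=-\infty$ if it never does.

Consider an $\varepsilon$-greedy run with output $Y$. Let $M_t$ be the largest gain available at step $t$, and give the selected item the level $\ell_t=\max(0,M_t-\varepsilon)$. These levels are nonincreasing, and the item's gain lies in $[\ell_t,\ell_t+\varepsilon]$. Let $Y(\tau)$ be the prefix of items with level at least $\tau$, so that $Y(0)=Y$.

We use three lemmas, proved in Sections 5.5–5.7. The third is the last claim of the theorem.

**Lemma 5.** *For every $\varepsilon$-greedy run and every $\tau\ge0$, we have $D(\tau)\subseteq Y(\tau)\subseteq U(\tau)$.*

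**Lemma 6.** *Almost surely no two items open at the same level. For every item $j$ and every nonnegative measurable function $\Phi$,*
$$\mathbf E\Big[\mathbf 1_{\tau_j\ge0}\,\Phi\big(\tau_j,U(\tau_j+),D(\tau_j+)\big)\Big]\le\frac1\sigma\,\mathbf E\int_0^\infty\mathbf 1_{j\notin U(\tau)}\,\Phi\big(\tau,U(\tau),D(\tau)\big)\,d\tau .$$

**Lemma 7.** *If $S$ has condition number at most $\kappa$, then $\gamma\le(\sqrt\kappa-1)^2$.*

**Total waiting time.** Let $W=\int_0^\infty|U(\tau)\setminus D(\tau)|\,d\tau$. All gains of item $i$ lie in $[w_i-\log(S^{-1})_{ii},\,w_i]$, so it waits for at most $\varepsilon+\log(S^{-1})_{ii}$. Hence $\mathbf EW<\infty$.

Define the potential
$$\Psi=\sum_{i\in U\setminus D}\big(\tau+\varepsilon-\Delta_i(U-i)\big).$$
As $\tau$ falls, each term decreases at unit rate, jumps only upward, and is removed when it reaches zero. Thus $\Psi$ starts at zero and stays nonnegative.

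The quantity $\Delta_j(D)-\tau$ has no upward jumps, so $\Delta_j(D)=\tau$ when $j$ opens. At that moment $\Psi$ increases by $\varepsilon+J_j(U,D)$, where, in terms of the sets just before the opening,
$$J_j(U,D)=\big[\Delta_j(D)-\Delta_j(U)\big]+\sum_{i\in U\setminus D}a_{ij}(U-i).$$
The total decrease of $\Psi$ is $W$, and it cannot exceed the total increase. Therefore
$$W\le\varepsilon d+\sum_{j:\,\tau_j\ge0}J_j\big(U(\tau_j+),D(\tau_j+)\big).\tag{2}$$

Add the items of $U\setminus D$ to $D$ one at a time. Each addition lowers the gains outside $U$ by at most $\gamma$ in total. So the brackets in $J_j$, summed over $j\notin U$, total at most $\gamma|U\setminus D|$. By the symmetry of $a_{ij}$, the remaining terms obey the same bound. Hence
$$\sum_{j\notin U}J_j(U,D)\le2\gamma|U\setminus D|.$$
The functions $J_j$ do not depend on the qualities. Applying Lemma 6 to (2) gives $\mathbf EW\le\varepsilon d+(2\gamma/\sigma)\mathbf EW$, so
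$$\mathbf EW\le\frac{\sigma}{\sigma-2\gamma}\,\varepsilon d.\tag{3}$$

**Values.** Every run has $0\le f(Y)-\sum_t\ell_t\le\varepsilon d$ and $\sum_t\ell_t=\int_0^\infty|Y(\tau)|\,d\tau$. By Lemma 5, any two runs differ in value by at most $W+\varepsilon d$. The first bound follows from (3).

**Sets.** By Lemma 5, any two outputs differ only inside $U(0)\setminus D(0)$. For every $\tau>0$,
$$|U(0)\setminus D(0)|\le|U(0)\setminus U(\tau)|+|U(\tau)\setminus D(\tau)|.$$
By Lemma 6, the first term has mean at most $\tau d/\sigma$. Averaging over $\tau\in(0,h)$ gives
$$\mathbf E|U(0)\setminus D(0)|\le \frac{hd}{2\sigma}+\frac{\mathbf EW}{h}.$$
Insert (3) and minimize over $h$ to obtain the second bound. ∎

### 5.2 Proof of Theorem 2

We show that $Y\in\mathcal R_\varepsilon$ with probability at least $1-1/d$, whatever the qualities. Theorem 1 and Markov's inequality then give the claim.

**Accuracy.** The spectrum of $S_Z$ lies in $[1/\kappa,\kappa]$. On this interval, Chebyshev approximation of degree $n=O(\kappa\log(2\kappa/\varepsilon))$ gives $|\log(xp_n(x)^2)|\le\varepsilon'/2$.

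The average in step 3 estimates $(p_n(S_Z)^2)_{ii}$ by a random sign projection. By [18], it is within a factor $e^{\pm\varepsilon'/2}$ except with probability $2e^{-\Omega(m\varepsilon^2)}$. So for suitable $m=\tilde O(\varepsilon^{-2})$, with probability at least $1-1/(2d)$ every estimate is within $\varepsilon'$ of $\Delta_i(Z-i)$.

**Progress.** Fix $Y$ and $i\notin Y$. Let $I_p$ contain each item outside $Y+i$ independently with probability $p$. Then
$$-\frac{d}{dp}\mathbf E\,\Delta_i(Y\cup I_p)=\frac1{1-p}\,\mathbf E\sum_{j\notin (Y\cup I_p)+i}a_{ij}(Y\cup I_p)\le\frac{\gamma}{1-p}.$$
Since $\gamma\le\kappa$, the rest of the batch lowers the gain of $i$ by at most $2\gamma q\le\varepsilon'/2$ in expectation. So with probability at least $q/2$, item $i$ is in the batch and its gain is lowered by at most $\varepsilon'$. If also $\Delta_i(Y)\ge\tau+2\varepsilon'$, an accurate estimate then accepts $i$.

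Take $r=\tilde O(1/q)$ and a union bound over items and levels. Except with further probability $1/(2d)$, all gains remaining after each level $\tau$ are below $\tau+2\varepsilon'$.

**Conclusion.** During level $\tau$, all gains are therefore below $\tau+3\varepsilon'$. Insert the accepted items of a batch in any order. Each has gain at least $\Delta_i(Z-i)\ge\tau-\varepsilon'\ge0$, which is within $\varepsilon$ of the largest. At the end all gains are below $3\varepsilon'$. This is an $\varepsilon$-greedy run.

There are $\tilde O((1+R)\kappa\varepsilon^{-2})$ rounds. Each consists of $m$ independent sequences of $n$ matrix-vector products, which gives the stated time and depth. ∎

### 5.3 Proof of Theorem 3

Both reductions use the following form of the PCP theorem [25, 26]; see also [27].

**Theorem 8 (PCP of proximity).** *For every $\delta_0>0$ there are $s\in(0,1)$ and a polynomial-time map from Boolean circuits $C(y)$ to 3-CNF formulas $\psi(y,\pi)$ with two properties.*

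- *If $C(y)=1$, a string $\pi$ satisfying $\psi(y,\pi)$ can be computed from $C$ and $y$ in polynomial time.*
- *If $y$ differs from every accepted input in at least a $\delta_0$ fraction of positions, then every $\pi$ satisfies at most an $s$ fraction of the clauses.*

We also use that any circuit can be rewritten, at constant-factor cost, with NOR gates of fan-in and fan-out at most two. We prove (b) first.

**A graph and a circuit.** Fix a language $\mathcal L$ in P and an input length. Let $\mathrm{Enc}$ be a binary linear code of polynomial length and constant relative distance. Apply Theorem 8 to a circuit accepting exactly $\{\mathrm{Enc}(x):x\in\mathcal L\}$.

Next apply the expander replacement of [21]. It gives each occurrence of a variable its own copy, and ties the copies by equality clauses along a bounded-degree graph. The number of clauses grows by a constant factor. Resetting the copies of a variable to their majority value never decreases the number of satisfied clauses.

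Let $M$ be the number of clauses. Form a graph $G$ with one vertex per literal occurrence, joining occurrences that share a clause or contradict each other. It has bounded degree and at most $3M$ vertices. Given $x$, call a vertex *forbidden* if its literal is on a copy of a $y$-variable and is false under $y=\mathrm{Enc}(x)$. For an absolute constant $\eta\in(0,1)$:

- If $x\in\mathcal L$, an independent set $I_x$ of $M$ non-forbidden vertices can be computed in polynomial time.
- If $x\notin\mathcal L$, every independent set of non-forbidden vertices has size at most $(1-\eta)M$.

Take a NOR circuit with input $x$ and one output gate per vertex of $G$, such that for $x\in\mathcal L$ the outputs are $0$ exactly on $I_x$. Replace $G$ by polynomially many disjoint copies and replicate the outputs. We may then assume that $M$ is large and that the circuit has $g$ gates, including input gates, with $M\le g\le KM$. Here $K$ is an absolute constant.

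**The kernel.** Gates and vertices of $G$ are *main nodes*. The *weak edges* are the wires, the edges of $G$, and an edge from each vertex of $G$ to its output gate. Enlarge $K$ so that it bounds the degree of this graph. Attach to each main node $v$ a new *partner* $\bar v$ by a *strong edge*.

Choose positive constants in the following order:

1. $\rho$ with $\sqrt\sigma<\rho<\frac{\kappa-1}{\kappa+1}$.
2. $\lambda$ with $\rho+K\lambda\le\frac{\kappa-1}{\kappa+1}$, $\ K\lambda\le\frac34$ and $\beta:=\lambda^2/\sigma\le1$.
3. $\theta=\beta\eta/32$.
4. $\mu$ with $\rho^2(1-\mu/\sigma)\ge\sigma$ and $\mu/\sigma\le\theta\eta/(16(K+3))$.

Let $n\in[M^5,2M^5)$ be a power of two. Let $H$ be the symmetric orthogonal Hadamard matrix with entries $\pm n^{-1/2}$. Replace every node by a block of $n$ items. The matrix $S$ has identity diagonal blocks, the block $\rho H$ on strong edges, the block $\lambda H$ on weak edges, and zeros elsewhere. Then $\|S-I\|\le\rho+K\lambda$, so its condition number is at most $\kappa$.

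Assign heights with $m_{\bar v}=m_v-\theta_v$, as follows.

- The $j$-th gate in topological order has $m_v=1-j/(4g)$ and $\theta_v=\beta/(16g)$.
- A vertex of $G$ has $m_v=\frac14+\theta$ and $\theta_v=\theta$.

In model (1), the items of block $u$ get $\mu_u=\mu m_u$. The exceptions are forbidden vertices and input gates with value $0$. These are *switched off* by setting $\mu_u=0$, so their items have negative gains. Only the switches depend on $x$.

Let $P_u(\tau)$ be the fraction of block $u$ with $w_i>\tau$, and put $\zeta=M^{-2}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability $1-o(1)$ every $P_u$ is uniformly within $\zeta$ of its mean. Assume this from now on. Then
$$\Big(1-\frac\mu\sigma\Big)\frac{(\mu_u-\tau)^+}{\sigma}-\zeta\ \le\ P_u(\tau)\ \le\ \frac{(\mu_u-\tau)^+}{\sigma}+\zeta,\tag{4}$$
where the lower bound holds for $\tau\ge0$ and the upper bound for all $\tau$.

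Put $B=n\mu^2/\sigma$ and $V=\frac12\sum_v m_{\bar v}^2$, the sum being over main nodes.

**Greedy on a yes-instance.** Say that $v$ *wins* if it is a gate of value $1$ or a vertex of $I_x$. Otherwise $\bar v$ wins. Winners are pairwise nonadjacent. A losing main node $v$ that is not switched off has a winning weak neighbor $v'$ with $m_{v'}-m_v\ge4\theta_v/\beta$. This neighbor is one of its inputs if $v$ is a gate, and its output gate if $v$ is a vertex.

We claim that greedy selects exactly the winning items with $w_i>0$, in decreasing order of $w_i$. Suppose this holds so far, with current set $X$. Let $\tau$ be the largest remaining winning log-quality, or $0$ if none is positive. Then $S_X=I$, and each remaining winning item has gain $w_i$.

Let $c_{uu'}\in\{\rho^2,\lambda^2\}$ be the squared weight of the edge $uu'$. An item in a losing block $u$ has gain
$$w_i+\log\Big(1-\sum_{u'}c_{uu'}P_{u'}(\tau)\Big)<\mu_u-\sum_{u'}c_{uu'}P_{u'}(\tau),$$
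where $u'$ runs over the winning neighbors of $u$. We must show that this gain is below $\tau$, and we may assume $\tau<\mu_u$. By (4), the strong neighbor $u'$ contributes at least $\mu_{u'}-\tau-\zeta$ to the sum.

- If $u=\bar v$, the gain is therefore below $\tau-\mu\theta_v+\zeta$.
- If $u=v$, the neighbor $v'$ contributes at least $\frac\beta2(\mu_{v'}-\mu_v)-\zeta\ge2\mu\theta_v-\zeta$. The gain is below $\tau-\mu\theta_v+2\zeta$.

Since $\mu\theta_v=\Omega(1/M)$, both bounds are below $\tau$, which proves the claim.

Thus $f(X_{\mathtt{GR}})$ is the sum of $n\int_0^{\mu_u}P_u$ over the winners. The sum of $m_u^2/2$ over the winners lies between $V+\theta M/4$ and $(K+3)M/2$. By (4) and the choice of $\mu$,
$$f(X_{\mathtt{GR}})/B\ge V+\theta M/4-\theta\eta M/32-o(1).\tag{5}$$

**All sets on a no-instance.** Take any $Y$. Removing switched-off items only increases $f(Y)$, so assume there are none. Write the number of its items in block $u$ as $n\mu z_u/\sigma$.

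For every real $\tau$, the log-qualities of these items sum to at most $\tau n\mu z_u/\sigma+n\int_\tau^{\infty}P_u$. With $\tau=\mu(m_u-z_u)$, inequality (4) bounds this by
$$B(m_uz_u-z_u^2/2)+n\zeta .$$
Here we used that $P_u$ vanishes above $\mu_u$ and that $\mu z_u\le\sigma<1$. The bound is trivial for switched-off blocks, where $z_u=0$.

Write $S_Y=I+E$, and let $E_{\rm w}$ be the part of $E$ on weak edges. Since $\log(1+t)\le t-t^2/2+t^3/3$ for $t>-1$,
$$\log\det S_Y\le-\tfrac12\operatorname{tr}E^2+\tfrac13\operatorname{tr}E^3.$$
No strong edge lies in a triangle, so $\operatorname{tr}E^3=\operatorname{tr}E_{\rm w}^3\le\frac34\operatorname{tr}E_{\rm w}^2$. The edge $uu'$ contributes $B(c_{uu'}/\sigma)z_uz_{u'}$ to $\frac12\operatorname{tr}E^2$.

Put $t_v=z_v+z_{\bar v}$. Using $\rho^2\ge\sigma$ and completing the square in each pair, we get
$$f(Y)/B\le V+\sum_{v}\Big[\theta_vz_v-\tfrac12(t_v-m_{\bar v})^2\Big]-\frac\beta2\sum_{uv\in E(G)}z_uz_v+o(1).$$
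For a gate, the bracket is at most $(m_v^2-m_{\bar v}^2)/2\le\theta_v$, so the gates contribute at most $1$.

For a vertex of $G$, put $p_v=z_v/t_v$ if $t_v\ge\frac18$, and $p_v=0$ otherwise. In the first case $\theta z_v\le\theta p_v/4+\theta|t_v-\frac14|$. In the second case the bracket is at most $\theta/8-1/128\le0$. In both cases the bracket is at most $\theta p_v/4+\theta^2/2$, and $z_v\ge p_v/8$. As $\theta\le\beta/32$,
$$f(Y)/B\le V+\frac\theta4\Big(\sum_vp_v-\sum_{uv\in E(G)}p_up_v\Big)+\frac32\theta^2M+O(1).\tag{6}$$

Pick each vertex independently with probability $p_v$, and delete one endpoint of each picked edge. This gives an independent set of non-forbidden vertices whose expected size is at least the expression in parentheses. That expression is therefore at most $(1-\eta)M$, and
$$f(Y)/B\le V+\theta M/4-\theta\eta M/8+O(1).\tag{7}$$

**Part (b).** We have $d\le2n(K+3)M$. So the bounds on $f$ in (5) and (7) differ by at least $2cd$, for some $c>0$ depending only on $\sigma$ and $\kappa$.

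Run the assumed circuit, discard items with $w_i\le0$, and compare the determinant of the remaining set with a fixed threshold. The remaining matrix is well conditioned, so $O(\log d)$ bits per entry suffice, and determinants have polylogarithmic-depth circuits [28]. This decides whether $x\in\mathcal L$ with probability at least $2/3-o(1)$.

Take the majority of $O(|x|)$ independent trials. By a union bound, one choice of all the $\xi_i$ and coins works for every input of this length. Fix that choice. Each entry of $L$ is now determined by at most two switches, and each switch is determined by a parity of bits of $x$. The whole circuit has polynomial size and polylogarithmic depth.

**Part (a).** Use the same construction with $G$ consisting of $M$ isolated vertices, none forbidden. Let the circuit have one input gate $v_0$, of value $1$, and let all outputs equal its negation. Then (5) holds.

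Now lower the log-qualities in block $v_0$ by $\varepsilon=2\mu\theta_{v_0}=O(1/M)=O(d^{-1/6})$. Its partner leads it by $\mu\theta_{v_0}$. The yes-instance argument shows that greedy on the modified kernel selects the winners for input $0$. In particular, its output $Y$ contains no item from the block of a vertex of $G$.

Every gain was lowered by an amount in $[0,\varepsilon]$, so this is an $\varepsilon$-greedy run for the original kernel. Inequality (6) applies to $Y$ with all $p_v=0$. Hence (7) holds, and $f(Y)\le f(X_{\mathtt{GR}})-cd$. ∎

### 5.4 Proof of Theorem 4

Let $\varphi$ be a CNF formula of fixed width with an even number $n$ of variables, and put $N=2^{n/2}$. We build a kernel on which greedy finds a satisfying assignment, if one exists, and then writes a proof of it.

**A graph with a large gap.** Apply Theorem 8 to $\varphi$ with $\delta_0=1/10$, obtaining $\psi$ with $v=\mathrm{poly}(n)$ variables. Fix a small constant $\alpha>0$. Put $t=\lceil\alpha n\rceil$ and $M=\lceil s^{-t}\rceil$, and draw $M$ independent uniform $t$-tuples of clauses of $\psi$.

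Following [22, 23], let $G$ have one vertex for each tuple and each consistent choice of one literal from each of its clauses. Join two vertices if they share a tuple or contradict each other. The graph has $k\le3^tM=2^{O(\alpha n)}$ vertices.

A satisfying assignment of $\varphi$ yields an independent set of size $M$. If $\varphi$ is unsatisfiable, a fixed assignment of $\psi$ satisfies $j$ or more tuples with probability at most $2^j/j!$. Take $j=v+n$ and a union bound over $2^v$ assignments. With probability $1-o(1)$, all independent sets then have size at most $v+n$.

**Vectors.** As in [20], represent each assignment to the first half of the variables by the indicator vector $a$ of the clauses of $\varphi$ that it fails to satisfy. Represent the second halves by vectors $b$ in the same way. A pair satisfies $\varphi$ exactly when $\langle a,b\rangle=0$.

Append coordinates used only by the $a$'s, and others used only by the $b$'s. We can thus arrange that all vectors have the same weight $\nu\ge2$ and that all the $b$'s share a coordinate equal to $1$. The dimension is $r=\mathrm{poly}(n)$.

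List the first halves as $a_1,\dots,a_N$. *Group $l$* consists of the *test* vector $a_l$ and the *reset* vectors $(a_l)_pe_q-(a_l)_qe_p$ for $p<q$. Lagrange's identity gives
$$\sum_{z\in\text{group }l}\langle z,b\rangle^2=\nu^2\qquad\text{for every }b.\tag{8}$$

**The kernel.** Let $\lambda=c_0/(k+4)$ for a small rational constant $c_0=c_0(\kappa)>0$. Put
$$\theta=\frac{\lambda^2}{10},\quad h=1+3\theta,\quad \ell=1+2\theta,\quad Q=2^{5n},\quad u=\frac{Q^{-6}}{h^2\ell},\quad \ell_l=\ell-(l-1)\nu^2u .$$

The *search part* has three kinds of items.

- There are $r$ *hubs*, with diagonal block $hI$.
- Each $b$ has a *candidate*, whose entries against the hubs are $Q^{-1}b$.
- Each test or reset vector $z$ has a *query*, whose entries against the hubs are $Q^{-2}z$.

Choose the diagonal entries so that, given the hubs, candidates have residual $\ell$, the test of group $l$ has residual $\ell_l+u/2$, and its resets have residual $\ell_l-u/2$.

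The *graph part* is described by edges, each carrying the entry $\lambda$. Join every candidate to its own new *guard*, with diagonal entry $\ell_{N+1}$.

The guards are the inputs of a NOR circuit, whose gates are items and whose wires are edges. When exactly one input is $0$, the circuit identifies the corresponding $b$ and scans for an orthogonal $a$. It then computes $\pi$ and outputs the complement of an independent set of size $M$ in $G$. This takes $(N+k)\,\mathrm{poly}(n)$ gates.

Replicate the output vector $N$ times. Attach $k$ copies of $G$ to each replica, joining every vertex to its output gate. Give the gates diagonal entries in $(1+\theta,\ell_{N+1})$ that decrease in topological order. Give the vertices of the copies the diagonal entry $1+\theta$. All other entries are zero.

All diagonal entries lie in $[1,h]$, the degrees are at most $k+4$, and the hub couplings have norm $o(1)$. So the condition number is at most $\kappa$ if $c_0$ is small. There are at most $Nk^3\,\mathrm{poly}(n)$ nonzero entries, each of $O(n)$ bits. Pad with isolated items of diagonal entry $1$, so that $\mathrm{nnz}(L)=O(d)$ and $d=2^{n/2+O(\alpha n)}$. The construction takes time $\tilde O(d)$.

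Two facts govern the graph part.

- **(F1)** An item joined by an edge to a selected item has residual at most $h-\lambda^2/h<1$, so its gain is negative.
- **(F2)** A guard, gate or vertex with no selected neighbor has residual equal to its diagonal entry.

**Greedy when $\varphi$ is satisfiable.** The hubs are selected first. Let $C$ be the resulting Schur complement. Its off-diagonal entries on queries and candidates are
$$C_{zz'}=-Q^{-4}\langle z,z'\rangle/h,\qquad C_{zb}=-Q^{-3}\langle z,b\rangle/h,\qquad C_{bb'}=-Q^{-2}\langle b,b'\rangle/h .$$
For any set $Z$ of queries, $\|C_Z-\ell I\|\le N\,\mathrm{poly}(n)\,Q^{-4}$. After $Z$ is selected, another query $z$ therefore has residual $C_{zz}-o(u)$, and a candidate $b$ has residual
$$\ell-u\sum_{z\in Z}\langle z,b\rangle^2+o(u).$$
The errors are uniform in $Z$, $z$ and $b$.

Suppose that exactly the hubs and groups $1,\dots,l-1$ have been selected. By (8), all candidates have residual $\ell_l+o(u)$, so the test of group $l$ comes next. After it, candidates orthogonal to $a_l$ remain at $\ell_l+o(u)$, and the others are at most $\ell_l-u+o(u)$. If an orthogonal candidate exists, greedy selects one. Otherwise it selects all resets of the group and proceeds to group $l+1$.

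Thus greedy selects a candidate $b^*$ that extends to a satisfying assignment. Every other candidate then has residual at most
$$\ell-C_{bb^*}^2/\ell\le\ell-Q^2u<\ell_{N+1}.$$
By (F2), all guards except that of $b^*$ are selected before any further candidate, gate or vertex. By (F1), the other candidates and the guard of $b^*$ are never selected. Selections of the remaining queries do not affect (F1) or (F2).

The gates are now handled in topological order, and each is selected exactly when none of its inputs is. So greedy evaluates the circuit and then selects $M$ vertices in each of the $Nk$ copies. All its gains are positive, so
$$f(X_{\mathtt{GR}})\ge NkM\log(1+\theta).\tag{9}$$
This is $\Omega(N/k)$, which is at least $d^{1-\eta}$ when $\alpha$ is small.

**Deciding $\varphi$.** Given an output $Y$, remove the padding. Then remove an endpoint of an edge inside the set until no such edge remains, and call the result $Y'$. By (F1) and Hadamard's inequality,
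$$f(Y)\le f(Y')\le|Y'|\log h\le3|Y'|\log(1+\theta).$$

If $\varphi$ is satisfiable and $Y$ has ratio at least $d^{-\delta}$, then (9) gives $|Y'|\ge d^{-\delta}NkM/3$. If $\varphi$ is unsatisfiable, then with probability $1-o(1)$ we have $|Y'|\le Nk\,\mathrm{poly}(n)$. Indeed, each copy contributes at most $v+n$, and there are at most $Nk\,\mathrm{poly}(n)$ other items outside the padding.

Since $M=2^{\Omega(\alpha n)}$, the size of $Y'$ separates the two cases for a small constant $\delta>0$. For $\alpha$ small in terms of $\eta$, an $O(d^{2-\eta})$-time algorithm would decide $\varphi$ in time $O(2^{(1-\eta/4)n})$. Neither $\alpha$ nor $\delta$ depends on the width of $\varphi$, so this contradicts SETH. ∎

### 5.5 Proof of Lemma 5

We induct downward over the finitely many levels at which one of the three sets changes. Assume the inclusions hold just before level $\tau$.

An item $y$ of level $\tau$ is added, with gain at least $\tau$, to a set containing $Y(\tau+)\supseteq D(\tau+)$. Hence $\Delta_y(D(\tau+))\ge\tau$, and $y\in U(\tau)$. This proves $Y(\tau)\subseteq U(\tau)$.

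Suppose that $i$ commits at level $\tau>0$ but $i\notin Y(\tau)$. Then $Y(\tau)\subseteq U(\tau)-i$, so $\Delta_i(Y(\tau))\ge\tau+\varepsilon>\varepsilon$. The run cannot stop at $Y(\tau)$, and its next item has level at least $\tau$. This contradicts the definition of $Y(\tau)$. ∎

### 5.6 Proof of Lemma 6

Condition on all log-qualities except $w_j$. Let $U',D'$ be the process run without item $j$. It agrees with $U,D$ until $j$ opens. The function $b(Z)=w_j-\Delta_j(Z)$ is nonnegative, nondecreasing in $Z$, and independent of $w_j$. Put
$$\vartheta(\tau)=\min_{\tau'\ge\tau}\big[\tau'+b(D'(\tau'+))\big].$$
Then $j\notin U(\tau)$ exactly when $w_j<\vartheta(\tau)$.

The function $\vartheta$ is nonnegative and nondecreasing. It is also 1-Lipschitz, because $b(D'(\tau'+))$ is nonincreasing in $\tau'$. Hence $\Pr[\tau_j<\tau]=F_j(\vartheta(\tau))$ is Lipschitz on $[0,\infty)$. On that interval $\tau_j$ has a density, bounded by
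$$F_j(\vartheta(\tau))/\sigma=\Pr[j\notin U(\tau)]/\sigma .$$
Integrating $\Phi(\tau,U'(\tau+),D'(\tau+))$ against this bound gives the inequality.

If another item opens together with $j$, it also opens at that level in the process without $j$. There are finitely many such levels, so this has probability zero. ∎

### 5.7 Proof of Lemma 7

Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $S$. The inverse of a Schur complement of $S$ is a principal submatrix of $S^{-1}$. So every Schur complement has its spectrum in $[\lambda_{\min},\lambda_{\max}]$.

Let $C$ be the Schur complement of $S_Z$, and put $c=C_{jj}$. Since $C_{ii}-C_{ij}^2/c\ge\lambda_{\min}$,
$$a_{ij}(Z)=\log\frac{C_{ii}}{C_{ii}-C_{ij}^2/c}\le\frac{C_{ij}^2}{c\,\lambda_{\min}} .$$
The matrix $(\lambda_{\max}I-C)(C-\lambda_{\min}I)$ is positive semidefinite. Its $(j,j)$ entry gives
$$\frac1c\sum_{i\ne j}C_{ij}^2\le\lambda_{\max}+\lambda_{\min}-c-\frac{\lambda_{\max}\lambda_{\min}}c\le\big(\sqrt{\lambda_{\max}}-\sqrt{\lambda_{\min}}\big)^2 .$$
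Dividing by $\lambda_{\min}$ proves the lemma. ∎

## 6 Conclusion

In the worst case, matching greedy's value on sparse kernels costs essentially as much as running greedy, assuming SETH. Random qualities make it cheap once their spread exceeds twice the interaction strength. For bounded condition numbers, this is the right order of noise for both stability and parallel algorithms.

We have not found the exact threshold. Our two bounds differ by a factor tending to 2 as $\kappa\to1$, and by a factor of order $\kappa$ for large $\kappa$. The sequential time needed under weak noise is also open. The synthetic kernels of [2] have too little quality noise for Theorem 1 to apply. By Theorem 3, weak quality noise alone does not guarantee a high ratio, which suggests that their random features account for the observed accuracy.
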